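# Learning Up to the First Hard Function: A Short Proof of Volkovich's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volkovich [18] proved that if a Boolean circuit class $\mathcal C$ has an efficient randomized exact learner, or an efficient PAC learner with membership queries, then

1. $\mathsf{BPTIME}(n^{\omega(1)})/1\not\subseteq\mathsf{P/poly}[\mathcal C]$, and
2. $\mathsf{BPP}/1\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$ for every $k$,

and likewise for the corresponding promise classes. That proof rests on a special $\mathsf{PSPACE}$-complete language, extracted from the proof of $\mathsf{IP}=\mathsf{PSPACE}$. It has two cases, according to the circuit complexity of this language, and needs a padding lemma for one of them. We prove the same statements from scratch, without a complete language, the two cases or the padding lemma. We use the partial sums of one explicit polynomial. The identity $f_{i-1}(z)=f_i(z,0)+f_i(z,1)$ both answers the learner's queries and produces the hard function.

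## 1 Introduction

An efficient learner for a circuit class exposes a weakness of that class, and one would like to turn this weakness into a lower bound. Fortnow and Klivans [7] began the systematic study of such implications.

Two models are relevant here. In Angluin's *exact* model [2], the learner must identify a target function. It may ask for the target's value at any point (a membership query), and it may propose a hypothesis and receive a counterexample if there is one (an equivalence query). In Valiant's PAC model [17], the learner sees labelled random examples and need only approximate the target. We allow it membership queries as well.

For deterministic exact learners, Klivans, Kothari and Oliveira [12] obtained a hard language in $\mathsf{DTIME}(n^{\omega(1)})$ by diagonalization. For randomized learners, the argument of [7] gives a hard language in $\mathsf{BPEXP}$. Volkovich [18] brought this down to any superpolynomial time bound, with one bit of advice. He combined the downward self-reducible, self-correctable $\mathsf{PSPACE}$-complete language of Trevisan and Vadhan [16] with the padding argument of Santhanam [15].

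The later work that we know of keeps this machinery. The language of [16] underlies the exponential-time lower bounds from slower learners [14] and from quantum learners [3]. A recent fixed-polynomial lower bound of Hirsch and Volkovich [10] again uses this language, the padding and the two cases.

### 1.1 Our Results

We give a new proof of the main theorem of [18] and of its fixed-polynomial companion. The learner need not be proper, and no closure property of $\mathcal C$ is used.

**Theorem 1 ([18, Theorem 1]).** *Suppose that the circuit class $\mathcal C$ has a polynomial-time randomized exact learner or a polynomial-time PAC learner with membership queries. Then for every time-constructible $T(n)=n^{\omega(1)}$, neither $\mathsf{BPTIME}(T)/1$ nor $\mathsf{PromiseBPTIME}(T)$ is contained in $\mathsf{P/poly}[\mathcal C]$.*

**Theorem 2 ([18, Theorem 2]).** *Under the same hypothesis, for every $k\ge1$, neither $\mathsf{BPP}/1$ nor $\mathsf{PromiseBPP}$ is contained in $\mathsf{SIZE}(n^k)[\mathcal C]$.*

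A single machine yields both theorems. The only outside results used in the proof are the Chernoff bound and the simulation of polynomial-time algorithms by circuits.

### 1.2 Our Techniques and Ideas

**One Identity, Used Twice.** For $b\in\{0,1\}^i$, let $f_i(b)$ count the descriptions of small circuits whose truth table begins with $b$. Then $f_{i-1}(b)=f_i(b,0)+f_i(b,1)$. If we always follow the smaller summand, the count reaches zero and we have a hard truth table.

These counts are values of low-degree polynomials $f_0,\dots,f_m$ that obey the same identity at *all* points, and $f_m$ is an explicit product. So if $f_i$ has small circuits, we can learn it, correct the errors of the hypothesis, and use the identity to answer any query about $f_{i-1}$.

**The First Hard Function.** List $f_m,f_{m-1},\dots,f_1$, followed by the hard truth table. Some entry is hard, because the last one is. The *first* hard entry can be computed efficiently, because everything before it can be learned. We give each entry its own input length, and the advice bit marks the length of the first hard one.

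**Relation to Earlier Work.** The individual tools are old. The partial sums are those of the sum-check protocol [13]. Diagonalization by halving is folklore; see, e.g., [1]. Correction along random lines goes back to [4], and we use the finite-difference form of [8]. Learning a chain of functions level by level is due to Impagliazzo and Wigderson [11]. It appears in [7,12,18] and in the bootstrapping systems of Chen and Tell [6]. Giving each polynomial its own input length is done in [16], and storing advice in the input length is the translation technique described in [9], which builds on [5].

Our contribution is to run this process on the polynomials that count the circuits to be defeated, and to stop at the first hard one. Since the hard truth table is read off the chain itself, no completeness theorem is needed. The arithmetization of quantifiers and the degree reduction behind [16] disappear, as do finite fields. The choice of the first hard entry replaces both the case analysis and the padding lemma of [18].

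### 1.3 Organization

Section 2 fixes definitions and proves two standard facts. Section 3 proves Theorems 1 and 2. Section 4 records two variants and an open question.

## 2 Preliminaries

**Definition 1 (Circuit Classes).** A *circuit class* $\mathcal C$ is a set of Boolean circuits. As usual, circuits have descriptions of polynomial length from which they can be evaluated in polynomial time. Thus we may fix an integer $c$ and a polynomial-time algorithm $\mathsf{EVAL}$, which always outputs a bit, with the following property. For $s\ge N\ge2$, every $N$-input circuit in $\mathcal C$ of size at most $s$ computes $\mathsf{EVAL}(w,\cdot)$ for some $w\in\{0,1\}^{s^c}$.

$\mathsf{SIZE}(n^k)[\mathcal C]$ consists of the languages with $\mathcal C$-circuits of size $O(n^k)$, and $\mathsf{P/poly}[\mathcal C]$ is the union of these classes. A promise problem belongs to such a class if some language consistent with it does.

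Probabilistic machines may err with probability $1/4$. A machine with advice receives one bit that depends only on the input length, and it needs bounded error only when that bit is correct.

**Definition 2 (PAC Learner with Membership Queries).** The learner $\mathcal A$ receives $N,s,\varepsilon,\delta$. It has query access to a function $h:\{0,1\}^N\to\{0,1\}$ and gets examples $(x,h(x))$, with $x$ drawn from a distribution $D$. If $h$ has a $\mathcal C$-circuit of size at most $s$, then with probability at least $1-\varepsilon$ the learner outputs a Boolean circuit $\hat h$ whose *error* $\Pr_{x\sim D}[\hat h(x)\ne h(x)]$ is at most $\delta$. We clock $\mathcal A$ so that it stops in time $\mathrm{poly}(N,s,1/\varepsilon,1/\delta)$ whatever answers it receives.

It suffices to treat this model.

**Observation 1 ([2]).** *A polynomial-time randomized exact learner yields a learner as in Definition 2.*

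*Proof.* Say the exact learner runs in time $t$ and succeeds with probability at least $1/2$. Run it up to $R=\lceil\log_2(2/\varepsilon)\rceil$ times. Test each hypothesis it proposes, including its final one, on $\lceil\delta^{-1}\ln(2Rt/\varepsilon)\rceil$ fresh examples. If the hypothesis fits them all, output it and stop. Otherwise the test supplies a counterexample. The probability of producing no output is at most $2^{-R}\le\varepsilon/2$. By a union bound, a hypothesis with error above $\delta$ passes with probability at most $\varepsilon/2$. ∎

**Lemma 1 (Self-Correction [4,8]).** *Let $f$ be an integer polynomial in $p$ variables of total degree at most $d$, and let $q$ be coprime to $(d+1)!$. Suppose that $g:\mathbb Z_q^p\to\mathbb Z_q$ differs from $f\bmod q$ on at most a $\frac1{4(d+1)}$ fraction of points. Then a randomized procedure $\mathsf{CORRECT}^g(z)$ returns $f(z)\bmod q$, for every $z$, with probability at least $1-2^{-n}$ and in time $\mathrm{poly}(n,p,d,\log q)$.*

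*Proof.* For any $r$, the polynomial $t\mapsto f(z+tr)$ has degree at most $d$, so its $(d+1)$-st finite difference vanishes:
$$f(z)=\sum_{t=1}^{d+1}(-1)^{t+1}\binom{d+1}{t}f(z+tr).$$
Choose $r\in\mathbb Z_q^p$ uniformly. Each $t$ in the sum is invertible modulo $q$, so each point $z+tr$ is uniform. Hence, with probability at least $3/4$, replacing $f$ by $g$ leaves the sum unchanged modulo $q$. Return the most frequent value among $O(n)$ independent trials. ∎

Here we let algorithms draw uniform elements of $\mathbb Z_q$. The simulation by fair coins is accounted for in the proof of Lemma 3.

## 3 Lower Bounds from the First Hard Function

Let $\langle\cdot,\cdot,\cdot\rangle:\mathbb N^3\to\mathbb N$ be the bijection obtained by applying Cantor's pairing twice. It is efficiently computable and invertible. Its value is at least each argument and at most polynomial in their sum. Fix an integer $k\ge1$ and let $n$ be sufficiently large. The degree hidden in $\mathrm{poly}(n)$ may depend on $k$.

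Put $N_0=\langle k,n,0\rangle$ and $a=N_0^{kc}$. Let $x_1,\dots,x_{a+1}$ be the first $a+1$ strings of length $N_0$, which exist because $n$ is large. Define $G:\{0,1\}^a\to\{0,1\}^{a+1}$ by
$$G(w)=\big(\mathsf{EVAL}(w,x_1),\dots,\mathsf{EVAL}(w,x_{a+1})\big).$$
Given $k$ and $n$, we can build in time $\mathrm{poly}(n)$ a circuit of binary NAND gates that computes $G$, with its outputs at distinct gates. Number its nodes (inputs and gates) $1,\dots,m$, starting with the $a+1$ outputs in order.

**Definition 3 (Counting Polynomials).** Write $v',v''$ for the nodes feeding a gate $v$. Define integer polynomials $f_i(z_1,\dots,z_i)$, for $0\le i\le m$, by
$$f_m(z)=\prod_{\text{gates }v}(z_v-z_{v'}z_{v''})^2,\qquad\quad f_{i-1}(z)=f_i(z,0)+f_i(z,1).\tag{1}$$
All of them have total degree at most $d=4m$. For $i=1,\dots,a+1$ in turn, let $y_i$ be the bit that minimizes $f_i(y_1,\dots,y_{i-1},y_i)$, taking $0$ in a tie.

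**Lemma 2.** *For $i\le a+1$ and $b\in\{0,1\}^i$, the value $f_i(b)$ is the number of $w$ for which $G(w)$ begins with $b$. The string $y$ is not in the range of $G$.*

*Proof.* On bits, the factor for $v$ equals $1$ if $z_v=\mathrm{NAND}(z_{v'},z_{v''})$ and $0$ otherwise. So on $\{0,1\}^m$ the polynomial $f_m$ indicates the correct computations of the circuit, of which there is exactly one for each $w$. As $f_i(b)$ is the sum of $f_m$ over all Boolean extensions of $b$, the first claim follows. In particular $f_0=2^a$. By (1), each choice of $y_i$ at least halves the count. Thus $f_{a+1}(y)\le1/2$, and so $f_{a+1}(y)=0$. ∎

Next we turn $y$ and the polynomials into Boolean functions. Let $q=(d+1)!+1$, and let $\ell=\mathrm{poly}(n)$ be its length in binary. Then $q$ is coprime to $(d+1)!$, and $q>2^a$.

**Definition 4 (The List).** For $0\le i\le m$ let $N_i=\langle k,n,2i\ell\rangle$, and define $h_i:\{0,1\}^{N_i}\to\{0,1\}$ as follows.

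- $h_0(x_t)=y_t$ for $t\le a+1$, and $h_0$ is zero elsewhere.
- For $i\ge1$, read the first $(i+1)\ell$ input bits as $\ell$-bit integers $z_1,\dots,z_i,j$, and ignore the rest. The value of $h_i$ is the coefficient of $2^j$ in the binary expansion of $f_i(z)\bmod q$.

Call $h_i$ *hard* if it has no $\mathcal C$-circuit of size at most $N_i^k$.

The function $h_0$ is hard, since a description $w$ of such a circuit would satisfy $G(w)=y$. The main lemma computes the first hard function in the list $h_m,h_{m-1},\dots,h_0$.

**Lemma 3.** *Suppose that $\mathcal C$ has a learner $\mathcal A$ as in Definition 2. Then there is a probabilistic machine $M$ such that for every $k\ge1$ there are a constant $e_k$ and an infinite set $I_k\subseteq\mathbb N$ with the following property. On the inputs of any length $N\in I_k$, the machine $M$ runs in time $N^{e_k}$ and computes, with error at most $1/4$, a function that has no $\mathcal C$-circuit of size at most $N^k$.*

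*Proof.* On input $x$, the machine decodes $|x|=\langle k,n,u\rangle$, builds the circuit for $G$, computes $q$ and $\ell$, and sets $i=u/(2\ell)$. It rejects if the construction is undefined or if $i\notin\{0,\dots,m\}$. Otherwise $|x|=N_i$.

It now builds procedures $V_m,\dots,V_i$, where $V_p$ is meant to compute $f_p\bmod q$. The procedure $V_m$ evaluates the product in (1). For $p=m,m-1,\dots,i+1$:

1. Run $\mathcal A$ on the target $h_p$, with $s=N_p^k$, $\varepsilon=\frac1{10m}$ and $\delta=\frac1{4(d+1)\ell}$. The examples are uniform pairs $(z,j)\in\mathbb Z_q^p\times\{0,\dots,\ell-1\}$, padded with zeros. Each label and each membership query is answered by one call to $V_p$. Let $\hat h_p$ be the hypothesis.
2. Define $g_p(z)=\sum_{j<\ell}2^j\,\hat h_p(z,j)\bmod q$, with the same padding, and
$$V_{p-1}(z)=\mathsf{CORRECT}^{g_p}(z,0)+\mathsf{CORRECT}^{g_p}(z,1)\pmod q.$$

Finally, $M$ evaluates $h_i(x)$. If $i\ge1$, this takes one call to $V_i$. If $i=0$, it finds $y$ by two calls to each of $V_1,\dots,V_{a+1}$. The counts being compared lie between $0$ and $2^a<q$, so they equal their residues.

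**Running Time.** The quantities $m$, $\ell$ and $N_p^k$ are all $\mathrm{poly}(n)$. The clock on $\mathcal A$ therefore bounds every run of the learner, and the size of every hypothesis, by a single polynomial in $n$. The procedure $V_{p-1}$ uses the stored circuit $\hat h_p$ and never calls $V_p$, so the costs of the rounds add up. The total is $\mathrm{poly}(n)$. As $n\le N_i$, this is at most $N_i^{e_k}$ for a constant $e_k$.

**Analysis.** For each sufficiently large $n$, let $i$ be the largest index for which $h_i$ is hard, and put $N_i$ into $I_k$. This index exists because $h_0$ is hard, and $I_k$ is infinite because $N_i\ge n$. We show that $M$ computes $h_i$ on inputs of length $N_i$. There are two kinds of bad event.

- *In round $p$ the learner receives only correct answers, but $\hat h_p$ has error above $\delta$.* In this event the learner would also fail with the true oracle, given the same coins and example points. Since $p>i$, the target has a $\mathcal C$-circuit of size at most $N_p^k$. So the probability is at most $\varepsilon$.
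- *A call to $\mathsf{CORRECT}^{g_p}$ returns a wrong value, although $\hat h_p$ has error at most $\delta$.* By a union bound over $j$, such a $g_p$ differs from $f_p\bmod q$ on at most an $\ell\delta=\frac1{4(d+1)}$ fraction of points. Each call uses fresh randomness, so by Lemma 1 the probability is at most $2^{-n}$ per call.

Suppose that no bad event occurs. All calls to $V_m$ are correct. If all calls to $V_p$ are correct, then $\hat h_p$ has error at most $\delta$, and so by (1) all calls to $V_{p-1}$ are correct. By induction, $M$ outputs $h_i(x)$.

To draw an element of $\mathbb Z_q$ with fair coins, try up to $n$ random $\ell$-bit integers and take the first one below $q$. This fails with probability at most $2^{-n}$ per draw. Altogether, $M$ errs with probability at most $m\varepsilon+\mathrm{poly}(n)\,2^{-n}\le1/4$. ∎

*Proof (of Theorems 1 and 2).* By Observation 1, Lemma 3 applies in both learning models. For $I\subseteq\bigcup_kI_k$, let $L_I$ be the language that agrees with the function computed by $M$ at the lengths in $I$ and is empty at all other lengths. To decide $L_I$, let the advice bit say whether the input length is in $I$. If it is, run $M$, and otherwise reject.

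Without advice, $M$ decides $L_I$ under the promise that the length is in $I$. Every language consistent with this promise problem agrees with $L_I$ at those lengths, so the lower bounds below apply to it too.

For Theorem 2, take $I=I_{k+1}$ and stop $M$ after $N^{e_{k+1}}$ steps on inputs of length $N$. At infinitely many lengths $N$, the language $L_I$ has no $\mathcal C$-circuit of size at most $N^{k+1}$. Hence $L_I\notin\mathsf{SIZE}(n^k)[\mathcal C]$.

For Theorem 1, choose lengths $r_1<r_2<\cdots$ with $r_k\in I_k$ and $r_k^{e_k}\le T(r_k)$. This is possible because each $I_k$ is infinite and $T(n)=n^{\omega(1)}$. Take $I=\{r_1,r_2,\dots\}$ and stop $M$ after $T(N)$ steps. For every $k$, the language $L_I$ has no $\mathcal C$-circuit of size at most $r_k^k$ at length $r_k$. Hence $L_I\notin\mathsf{P/poly}[\mathcal C]$. ∎

## 4 Discussion and Open Questions

**Uniform-Distribution Learners.** As in [18], a learner for the uniform distribution is enough. Let $\ell$ be the least prime above $d$, and take $q=2^\ell-1>2^a$. The number $2$ has order $\ell$ modulo each prime factor of $q$. These factors therefore exceed $\ell$, so $q$ is coprime to $(d+1)!$.

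Write $j$ with $\lceil\log_2\ell\rceil$ bits, and let $g_p$ pad with fresh random bits instead of zeros. A padded uniform pair $(z,j)$ is then uniform on a subset of $\{0,1\}^{N_p}$ of density at least $(1-2^{-\ell})^m/2\ge1/4$. So error $\delta/4$ under the uniform distribution gives error at most $\delta$ on these pairs. The proof of Lemma 1 applies unchanged to a randomized $g$.

**Merlin in Place of the Learner.** The same list gives Santhanam's unconditional bound $\mathsf{MA}/1\not\subseteq\mathsf{SIZE}(n^k)$ [15]. Let $\mathcal C$ be the class of all circuits. Merlin sends circuits $\hat h_p$ of size at most $N_p^k$ for all $p>i$. In Step 1, Arthur tests $\hat h_p$ on $\lceil\delta^{-1}\ln(1/\varepsilon)\rceil$ examples labelled by $V_p$, and rejects on a mismatch. When the labels are correct, a true circuit for $h_p$ passes, and a circuit with error above $\delta$ passes with probability at most $\varepsilon$. The rest of the analysis is the same.

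**The Advice Bit.** Our proof does not remove the advice, which was left as an open problem in [18]. The bit is needed because a function that is only slightly too hard may be learned with intermediate probability. At the lengths of later entries in the list, $M$ may then lack bounded error. Can a hard function be selected from the list without being told where to stop?

## References

1. Aaronson, S.: Oracles are subtle but not malicious. In: CCC (2006)
2. Angluin, D.: Queries and concept learning. Machine Learning 2, 319–342 (1988)
3. Arunachalam, S., Grilo, A.B., Gur, T., Oliveira, I.C., Sundaram, A.: Quantum learning algorithms imply circuit lower bounds. In: FOCS (2021). arXiv:2012.01920
4. Beaver, D., Feigenbaum, J.: Hiding instances in multioracle queries. In: STACS (1990)
5. Barak, B.: A probabilistic-time hierarchy theorem for slightly non-uniform algorithms. In: RANDOM (2002); Fortnow, L., Santhanam, R.: Hierarchy theorems for probabilistic polynomial time. In: FOCS (2004)
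6. Chen, L., Tell, R.: Hardness vs randomness, revised: uniform, non-black-box, and instance-wise. In: FOCS (2021). ECCC TR21-080
7. Fortnow, L., Klivans, A.R.: Efficient learning algorithms yield circuit lower bounds. J. Comput. Syst. Sci. 75(1), 27–36 (2009)
8. Gemmell, P., Lipton, R., Rubinfeld, R., Sudan, M., Wigderson, A.: Self-testing/correcting for polynomials and for approximate functions. In: STOC (1991)
9. Goldreich, O., Sudan, M., Trevisan, L.: From logarithmic advice to single-bit advice. In: Studies in Complexity and Cryptography, LNCS 6650, pp. 109–113 (2011)
10. Hirsch, E.A., Volkovich, I.: MCSP as an oracle: range avoidance and fixed-polynomial circuit lower bounds. arXiv:2612.32844 (2026)
11. Impagliazzo, R., Wigderson, A.: Randomness vs. time: de-randomization under a uniform assumption. In: FOCS, pp. 734–743 (1998)
12. Klivans, A., Kothari, P., Oliveira, I.C.: Constructing hard functions from learning algorithms. In: CCC, pp. 86–97 (2013)
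13. Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM 39(4), 859–868 (1992)
14. Oliveira, I.C., Santhanam, R.: Conspiracies between learning algorithms, circuit lower bounds and pseudorandomness. In: CCC (2017). arXiv:1611.01190
15. Santhanam, R.: Circuit lower bounds for Merlin–Arthur classes. SIAM J. Comput. 39(3), 1038–1061 (2009)
16. Trevisan, L., Vadhan, S.P.: Pseudorandomness and average-case complexity via uniform reductions. Computational Complexity 16(4), 331–364 (2007)
17. Valiant, L.G.: A theory of the learnable. Commun. ACM 27(11), 1134–1142 (1984)
18. Volkovich, I.: On learning, lower bounds and (un)keeping promises. In: ICALP (2014). ECCC TR14-058
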